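# The Exact Trade-off Between Efficiency and Error Exponents in Two-arm Covariate-adjusted Response-adaptive Trials With Bounded Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A covariate-adjusted, response-adaptive (CARA) randomized controlled trial (RCT) steers its randomization towards a scheme chosen for efficiency or for ethical reasons. Central limit theorems justify the resulting inference on the $n^{-1/2}$ scale. They do not say what adaptation does to the exponentially small probability of a gross error, such as selecting the worse treatment.

We determine the trade-off for two arms, bounded responses and the marginal additive effect, in a dominated nonparametric model with discrete or continuous covariates. Call a design and estimator *$\kappa$-reliable* if, under every population, both tails of the estimator keep at least a fraction $\kappa$ of the error exponents of the best balanced trial. We show that the schemes such procedures can reach form a convex set described by Kullback–Leibler inequalities. The smallest efficient variance over this set is a local asymptotic minimax bound for all $\kappa$-reliable procedures. A single procedure attains it and gives asymptotically valid confidence intervals. The attainment results require a non-degenerate response. They need no smoothness or entropy condition when $\kappa<1$, and use a logarithmic approximation rate when $\kappa=1$.

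The construction rests on a monitoring rule that makes $\kappa$-reliable any CARA procedure whose assignment probabilities are bounded away from 0 and 1. The worst-case inflation of the Neyman variance is exactly $2/(2-\kappa)$. For continuous responses, $\kappa=1$ forces balanced allocation. For a binary response and a binary covariate, $\kappa=1$ can be compatible with a strict gain in efficiency.

# 1 Introduction

## 1.1 Design objectives and the reliability of a trial

Zheng, Chambaz and van der Laan (2015) distinguish the *study objective* of a CARA RCT, learning a treatment effect, from its *design objective*, reaching a randomization scheme that optimizes a chosen criterion. They show that the second can be pursued with data-adaptive learners while the effect estimator stays consistent and asymptotically Gaussian. Behind their work lies a broader question: which design objectives can be pursued without compromising the trial?

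Asymptotic normality answers this only for errors of order $n^{-1/2}$. Suppose that the true effect lies at a fixed distance from a decision threshold, such as zero or a non-inferiority margin. The estimator should then fall on the wrong side with exponentially small probability, and the exponent governs the sample size needed to make that error very unlikely. A design can lower the variance and also lower this exponent.

We therefore ask a trial to be, on the exponential scale, at least as reliable as the best balanced trial with $\kappa n$ patients. The requirement applies to every population and every threshold, and $\kappa\in(0,1]$ is chosen by the investigators. For two arms and bounded responses we obtain three results.

1. **The reachable schemes.** They are those in a convex set $\mathcal S_\kappa(Q)$, which depends on the population $Q$ (Theorem 1).
2. **The efficiency bound.** The minimum $V_\kappa(Q)$ of the efficient variance over $\mathcal S_\kappa(Q)$ bounds the local asymptotic risk of every $\kappa$-reliable procedure. One procedure attains it without knowing $Q$ (Theorem 2).
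3. **A safeguard for existing designs.** Any CARA procedure with probabilities bounded away from 0 and 1 becomes $\kappa$-reliable once it is monitored. Under mild approximation and convergence conditions, monitoring asymptotically changes nothing if the limiting scheme lies in $\mathcal S_\kappa(Q)$ (Theorem 3).

The impossibility statements hold at every population in the model. The attainment statements in Theorems 1 and 2 need a non-degenerate response and, when $\kappa=1$, a logarithmic rate of histogram approximation.

The main difficulty is sufficiency. The inequalities defining $\mathcal S_\kappa(Q)$ concern data that imitate one wrong population throughout the trial. An adaptive design can also be misled by data that imitate one population early and another one later. We show that such paths impose no further restriction on the limiting scheme.

## 1.2 Literature review

The asymptotic theory of CARA designs was developed for parametric models by Zhang, Hu, Cheung and Chan (2007). Chambaz and van der Laan (2014) and Zheng et al. (2015) made the inference robust to mis-specification. Hahn, Hirano and Karlan (2011), Kato, Ishihara, Honda and Narita (2020), and Cook, Mishler and Ramdas (2024) construct adaptive experiments that approach the Neyman variance. Armstrong (2022) proves that no design improves on it locally. Li and Simchi-Levi (2026) express the bound through the average assignment probability and obtain second-order rates. These efficiency bounds do not constrain error exponents.

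Error exponents are central to fixed-budget best-arm identification (Glynn and Juneja, 2004). The closest result to ours is that of Wang, Ariu and Proutiere (2024). For two Bernoulli arms without covariates, they show that an algorithm whose exponent is never below that of balanced sampling is never above it. Their proof deduces a restriction on allocations from a guarantee on exponents, and our Proposition 1 follows the same idea. Their guarantee concerns only the choice of the better arm, so their theorem is not a special case of ours.

Imbens, Qin and Wager (2025) show that uniform allocation can be dominated with three or more homoscedastic Gaussian arms. Degenne (2023) shows that the best static exponent cannot in general be matched at every instance. Komiyama, Tsuchiya and Honda (2022) distinguish bounds based on stationary data from bounds that allow the data to drift. Li and Wan (2026) show that tracking a target allocation can reduce the exponent to zero. Kato, Imaizumi, Ishihara and Kitagawa (2022) treat covariates in the limit of small effects. Fan and Glynn (2021) describe a related conflict between mean and tail behavior for bandit regret. We know of no earlier characterization of the schemes, or of the variances, compatible with a prescribed fraction of the balanced exponents.

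Several of our tools are borrowed. The change of measure goes back to Bahadur (1960), and the counting of empirical distributions to Hoeffding (1965). Reverting to a baseline when a budget is exhausted is the principle of conservative bandits (Wu, Shariff, Lattimore and Szepesvári, 2016). The two-stage layout follows Hahn et al. (2011). Lemma 2 uses the skew divergence of Lee (1999).

## 1.3 Organization of the article

Section 2 defines the problem and the procedures, then states the main results. Section 3 comments on them, and Section 4 isolates their building blocks. Section 5 evaluates the trade-off in three cases. Section 6 is a discussion. The proofs are in the appendix.

# 2 Reliable adaptive sampling and inference

## 2.1 Model, statistical parameter, randomization schemes

Each patient yields $O\equiv(W,A,Y)\in[0,1]^d\times\{0,1\}\times[0,1]$: covariates, treatment and response. Fix Borel probability measures $\mu_W$ on $[0,1]^d$ and $\mu_Y$ on $[0,1]$, where the support of $\mu_Y$ contains 0 and 1. Either measure may be discrete. Let $\mu$ be the product of $\mu_W$, the counting measure on $\{0,1\}$, and $\mu_Y$.

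A *population* $Q=(q,p)$ consists of a density $q(w)$ with respect to $\mu_W$ and conditional densities $p(y|a,w)$ with respect to $\mu_Y$. The model $\mathcal Q$ contains all populations. We write $f\equiv qp$ and $\|Q-Q'\|\equiv\|f-f'\|_1$. Accents on $Q$ carry over to $q$, $p$ and $f$.

Let $Q_Y(a,w)$ and $\sigma^2(a,w)$ be the conditional mean and variance of $Y$, and set $\tau(w)\equiv Q_Y(1,w)-Q_Y(0,w)$. The parameter of interest is $\Psi(Q)\equiv E_Q\tau(W)$.

A *scheme* is a conditional distribution $g(a|w)$. The set of schemes is $\mathcal G$, those with values in $[\delta,1-\delta]$ form $\mathcal G_\delta$, and $g^b\equiv1/2$ is the balanced scheme. We set $\|g-g'\|_Q\equiv E_Q|g(1|W)-g'(1|W)|$. The law $P_{Q,g}$ has density $gf$. The efficient influence curve and its variance are

$$D_{Q,g}(O)\equiv\tau(W)-\Psi(Q)+\frac{2A-1}{g(A|W)}\{Y-Q_Y(A,W)\},$$

$$V(Q,g)\equiv\operatorname{Var}_Q\tau(W)+E_Q\sum_a\frac{\sigma^2(a,W)}{g(a|W)},$$

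with $0/0=0$. For $g\in\mathcal G_\delta$ with $\delta>0$, the usual double-robustness identity holds:

$$E_{P_{Q',g}}D_{Q,g}=\Psi(Q')-\Psi(Q).\tag{1}$$

The Neyman scheme $g_0(a|w)\propto\sigma(a,w)$ minimizes $V(Q,\cdot)$. We denote the minimum by $V_0(Q)$.

A *procedure* specifies, for each sample size $n$, schemes $g_1,\dots,g_n$ and an estimator $\psi_n$. Each $g_i$ is a function of $O_1,\dots,O_{i-1}$, and $O_i$ has law $P_{Q,g_i}$ given the past. Set $\bar g_i\equiv i^{-1}\sum_{j\le i}g_j$. The procedure *reaches* $g$ under $Q$ if $\|\bar g_n-g\|_Q\to0$ in probability.

## 2.2 The balanced benchmark

Let $X\equiv(2A-1)(2Y-1)\in[-1,1]$ and $M_Q(t,a,w)\equiv E_Q(e^{tX}|A=a,W=w)$. Define

$$\Lambda_Q(t)\equiv\log E_Q\sqrt{M_Q(t,1,W)M_Q(t,0,W)},\qquad I_Q(c)\equiv\sup_{t\in\mathbb R}\{tc-\Lambda_Q(t)\}.$$

Section 3.1 shows that $I_Q$ is the error exponent of the best balanced trial.

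**Definition 1.** Let $\kappa\in(0,1]$. A procedure is *$\kappa$-reliable* if, for all $Q\in\mathcal Q$ and $c>\Psi(Q)$,

$$\limsup_{n\to\infty}\frac1n\log\mathbb P_Q(\psi_n\ge c)\le-\kappa I_Q(c),$$

and the same bound holds for $\mathbb P_Q(\psi_n\le c)$ when $c<\Psi(Q)$.

Since $I_Q(c)>0$ for $c\ne\Psi(Q)$, such a procedure is consistent.

## 2.3 Safe schemes

Let KL denote the Kullback–Leibler divergence, and set

$$K_g(Q,Q')\equiv\mathrm{KL}(P_{Q,g},P_{Q',g})=\mathrm{KL}(q,q')+E_Q\sum_ag(a|W)\,\mathrm{KL}\big(p(\cdot|a,W),p'(\cdot|a,W)\big).$$

**Definition 2.** A scheme $g$ is *$\kappa$-safe at $Q$* if

$$K_g(Q,Q')\ge\kappa I_{Q'}(\Psi(Q))\quad\text{for all }Q'\in\mathcal Q.\tag{2}$$

These schemes form the set $\mathcal S_\kappa(Q)$, and $V_\kappa(Q)\equiv\inf\{V(Q,g):g\in\mathcal S_\kappa(Q)\}$.

We measure violations of (2) by

$$H_t(Q,g;Q')\equiv\kappa\{t\Psi(Q)-\Lambda_{Q'}(t)\}-K_g(Q,Q'),\qquad\rho(Q,g)\equiv\sup_{t\in\mathbb R,\,Q'\in\mathcal Q}\frac{H_t(Q,g;Q')}{1+|t|}.\tag{3}$$

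Then $0\le\rho\le2$, and $\rho(Q,g)=0$ if and only if $g\in\mathcal S_\kappa(Q)$.

## 2.4 Monitoring a CARA RCT

For $n\ge8$, let $\eta_n\equiv1/\log n$. Let $\lambda_n$ be the smallest number of the form $2^{-k}$, $k\geq0$, with $\lambda_n^{-(d+1)}\le n^{1/4}$. Partition the covariate space into dyadic cubes of side $\lambda_n$, called *strata*, and $[0,1]$ into dyadic intervals of length $\lambda_n$. A *cell* is the product of a stratum, an arm and an interval. There are at most $2n^{1/4}$ cells, and we ignore those of $\mu$-measure zero.

Let $\Pi_n$ denote averaging over cells with respect to $\mu$. Let $\mathcal Q_n$ be the finite-dimensional set of populations whose $q$ and $p$ are constant on cells. Define $\rho_n\le\rho$ as in (3), with $Q'$ restricted to $\mathcal Q_n$.

The histogram of $O_1,\dots,O_i$ factorizes as $\hat g_i\hat f_i$, where $\hat Q_i\in\mathcal Q_n$ and $\hat g_i$ gives the observed treatment proportions in each stratum. Where there are no data, we take $\hat p_i=1$ and $\hat g_i=1/2$.

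Consider any *base procedure*, with estimator $\psi_n^\circ$. Its *monitored version* is as follows.

1. Follow the base procedure until the *alarm time* $T$, the first $i\le n$ such that
$$i\,\rho_n(\hat Q_i,\hat g_i)>n\eta_n.\tag{4}$$
2. If there is no alarm, report the projection $\psi_n$ of $\psi_n^\circ$ onto the interval $[\Psi(\hat Q_n)\pm\eta_n]$.
3. After an alarm, group the remaining patients of each stratum into consecutive pairs. Assign the first member of a pair by a fair coin and the second to the other arm. Report
$$\psi_n\equiv\frac1n\Big\{(T-1)\Psi(\hat Q_{T-1})+\sum_{i>T}X_i\Big\}.\tag{5}$$

## 2.5 Targeted two-stage sampling and inference

Let the criterion $C(Q,g)$ be either $V(Q,g)$ or $\|g-G(Q)\|_Q$, where $G:\mathcal Q\to\mathcal G$ is a target chosen by the investigators.

Assign the first $m\equiv\lceil n^{3/4}\rceil$ patients with $g^b$. Assign the others with

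$$\check g\in\arg\min\big\{C(\hat Q_m,g):\ g\in\mathcal G_{\eta_n}\text{ constant on strata},\ \rho_n(\hat Q_m,g)\le\eta_n/2\big\}.\tag{6}$$

The feasible set is compact by Proposition 3 and contains $g^b$ by Lemma 1(a). Set

$$\psi_n^\circ\equiv\Psi(\hat Q_m)+\frac1{n-m}\sum_{i>m}D_{\hat Q_m,\check g}(O_i),\qquad\Sigma_n\equiv V(\hat Q_m,\check g).$$

By the *two-stage procedure* we mean the monitored version of this base procedure.

## 2.6 Asymptotics

We use two assumptions on the population that generates the data. Reliability is always required, and proved, over all of $\mathcal Q$.

**A1.** $E_Q\{\sigma^2(0,W)+\sigma^2(1,W)\}>0$.

**A2.** $e_n\equiv\|f-\Pi_nf\|_1=o(1/\log^2n)$.

A target $G$ is *continuous at $Q$* if $\|Q_k-Q\|\to0$ implies $\|G(Q_k)-G(Q)\|_Q\to0$.

**Theorem 1** (reachable schemes). *Let $\kappa\in(0,1]$.*

*(i) If a $\kappa$-reliable procedure reaches $g$ under $Q$, then $g\in\mathcal S_\kappa(Q)$.*

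*(ii) For any target $G$, the two-stage procedure with criterion $\|g-G(Q)\|_Q$ is $\kappa$-reliable. Let $Q$ satisfy **A1**, and also **A2** if $\kappa=1$. If $G$ is continuous at $Q$ and $G(Q)\in\mathcal S_\kappa(Q)$, then the procedure reaches $G(Q)$ under $Q$.*

A *score* is a pair $s=(s_W,s_Y)$ of bounded functions with $E_Qs_W(W)=0$ and $E_Q(s_Y(O)|A,W)=0$. It defines the submodel $Q_\theta\equiv(q(1+\theta s_W),p(1+\theta s_Y))$. The local asymptotic risk of a procedure is

$$\mathcal R(Q)\equiv\sup_{s}\ \sup_{B>0}\ \liminf_{n\to\infty}\ \sup_{|\theta|\le B/\sqrt n}n\,\mathbb E_{Q_\theta}\{\psi_n-\Psi(Q_\theta)\}^2.$$

**Theorem 2** (efficiency bound). *Let $\kappa\in(0,1]$.*

*(i) Every $\kappa$-reliable procedure satisfies $\mathcal R(Q)\ge V_\kappa(Q)$ for every $Q\in\mathcal Q$.*

*(ii) The two-stage procedure with criterion $V$ is $\kappa$-reliable. Let $Q$ satisfy **A1**, and also **A2** if $\kappa=1$. Whenever $\|Q_n-Q\|=O(n^{-1/2})$,*

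$$\limsup_{n\to\infty}n\,\mathbb E_{Q_n}\{\psi_n-\Psi(Q_n)\}^2\le V_\kappa(Q).$$

*Hence $\mathcal R(Q)=V_\kappa(Q)$. Moreover, $\Sigma_n\le V_\kappa(Q)+o_P(1)$.*

*(iii) For either criterion and every $Q$ satisfying **A1**, $\sqrt{n/\Sigma_n}\{\psi_n-\Psi(Q)\}$ converges in law to the standard normal distribution.*

**Theorem 3** (monitoring an arbitrary CARA RCT). *Let $\kappa\in(0,1]$, and let all schemes of a base procedure belong to $\mathcal G_\delta$ for a fixed $\delta>0$. Then its monitored version is $\kappa$-reliable.*

*Suppose further that $Q$ satisfies **A1** and **A2**, and that $\psi_n^\circ-\Psi(Q)=o_P(\eta_n)$. For $g^*\in\mathcal G_\delta$, set $a_n\equiv\max_{m\le i\le n}\|\bar g_i-g^*\|_Q$ under the base procedure. Assume one of the following:*

*(a) $g^*\in\mathcal S_{\kappa'}(Q)$ for some $\kappa'\in(\kappa,1]$, and $a_n=o_P(1)$;*

*(b) $g^*\in\mathcal S_\kappa(Q)$, and $a_n=o_P(\eta_n^2)$.*

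*Then, with probability tending to one under $Q$, the base and monitored procedures make the same assignments and report the same estimate.*

# 3 Comments on Section 2

## 3.1 On the benchmark

Pairing within strata from the first patient on, and reporting $n^{-1}\sum_iX_i$, is 1-reliable. This follows from (9) below and Chernoff's bound.

No balanced trial does better. Consider a consistent procedure that reaches $g^b$ under every population. Let $Q$ satisfy **A1**, so that $\Lambda_Q$ is strictly convex, and let $c=\Lambda_Q'(t)$ with $t>0$. For $u>t$, the tilted population $Q^u$ of Lemma 4 has effect $\Lambda_Q'(u)>c$. Under $Q^u$, the event $\{\psi_n\ge c\}$ thus has probability tending to one. The average log-likelihood ratio of $Q^u$ to $Q$ tends in probability to $u\Lambda_Q'(u)-\Lambda_Q(u)$. Changing measure and letting $u\downarrow t$ gives

$$\liminf_n n^{-1}\log\mathbb P_Q(\psi_n\ge c)\ge-I_Q(c).$$

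The lower tail is symmetric.

## 3.2 On safe schemes

Suppose that a trial adopts $g$ whenever its data look like $Q$. Under another population $Q'$, the data can imitate $Q$ at exponential cost $K_g(Q,Q')$, and the trial then reports a value near $\Psi(Q)$. Inequality (2) requires this route to an error to be costly enough.

The scheme $g^b$ is always 1-safe, by Lemma 1(a). Since $K_g$ is affine in $g$, we have for $\epsilon\in[0,1]$

$$(1-\epsilon)\mathcal S_\kappa(Q)+\epsilon\,\mathcal S_{\kappa'}(Q)\subset\mathcal S_{(1-\epsilon)\kappa+\epsilon\kappa'}(Q),\tag{7}$$

with the convention $\mathcal S_0(Q)\equiv\mathcal G$. Each $\mathcal S_\kappa(Q)$ is therefore convex, and $\kappa\mapsto V_\kappa(Q)$ is convex and non-decreasing.

By (7), every scheme with values in $[\kappa/2,1-\kappa/2]$ is $\kappa$-safe. Such truncation is not necessary for safety, as Corollary 3 shows.

## 3.3 On the monitor

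For $Q'\in\mathcal Q_n$, the quantity $iK_{\hat g_i}(\hat Q_i,Q')$ is the log-likelihood ratio statistic against $Q'$. Rule (4) checks that every population which disagrees with the current estimate has been contradicted strongly enough.

When the check first fails, the earlier patients still carry their required share of evidence, up to $o(n)$. Pairing supplies the share of the later patients. The estimator (5) weights the two periods by their lengths, so their bounds on the logarithmic moment generating function add. This argument does not require the data to look stationary.

## 3.4 On the assumptions

Martingale convergence gives $e_n\to0$ for every $Q$. Assumption **A2** asks only for a logarithmic rate. It holds if $\mu_W$ and $\mu_Y$ have finite supports, or if $f$ is Hölder continuous of any positive order. Assumption **A1** is automatic when $\mu_Y$ is the Lebesgue measure.

Constant targets are continuous, so every safe scheme can be reached under the conditions of Theorem 1(ii). The Neyman target is continuous wherever $\sigma(0,W)+\sigma(1,W)>0$ almost surely.

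Theorem 3 makes the loss-based and LASSO-based procedures of Zheng et al. (2015) $\kappa$-reliable, since their schemes are uniformly bounded away from 0 and 1. The condition $a_n=o_P(1)$ holds if $\|g_i-g^*\|_Q\to0$ almost surely. It does not follow from convergence in probability alone, which is the mode stated in their main theorem.

# 4 Building blocks of the theorems

Equip $\mathcal G$ with the weak* topology of $L^\infty(\mu_W)$, in which it is compact and metrizable. The first result concerns arbitrary procedures, whose allocations need not converge.

**Proposition 1** (reliability forces safety). *The set $\mathcal S_\kappa(Q)$ is compact. Consider a $\kappa$-reliable procedure and a sequence of laws of its data, with expectations $\mathbb E_n$, that is contiguous to the sequence of laws under $Q$. Then every limit point of $\mathbb E_n\bar g_n$ belongs to $\mathcal S_\kappa(Q)$.*

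**Proposition 2** (monitoring gives reliability). *Suppose that the schemes of a base procedure all belong to $\mathcal G_\delta$ for a fixed $\delta>0$, or are all constant on strata. For all $Q$ and $t$, its monitored version satisfies*

$$\limsup_{n\to\infty}\frac1n\log\mathbb E_Q\,e^{\kappa tn\psi_n}\le\kappa\Lambda_Q(t).$$

*In particular, it is $\kappa$-reliable.*

To rule out false alarms, we need safety to be stable. For pairs $(Q,g)$ and $(\tilde Q,\tilde g)$, define the distance $\Delta\equiv\|f-\tilde f\|_1+\|gf-\tilde g\tilde f\|_1$.

**Proposition 3** (stability of safety).

*(i) There is a universal constant $c_0$ such that $|\rho(Q,g)-\rho(\tilde Q,\tilde g)|\le c_0\sqrt\Delta$. The same bound holds for $\rho_n$ when $Q,\tilde Q\in\mathcal Q_n$.*

*(ii) Let $Q$ satisfy **A1**, and let $g\in\mathcal G_\delta\cap\mathcal S_{\kappa'}(Q)$ with $\delta>0$ and $\kappa<\kappa'\le1$. If $\tilde g\in\mathcal G_\delta$ and $\Delta$ is small enough, then $\tilde g\in\mathcal S_\kappa(\tilde Q)$.*

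Part (ii) is what removes the need for smoothness when $\kappa<1$. From now on, $\bar Q\in\mathcal Q_n$ is the population with $\bar f=\Pi_nf$.

**Proposition 4** (the two-stage procedure). *The following statements hold uniformly in $Q\in\mathcal Q$.*

*(i) With probability $1-o(1/n)$, there is no alarm and $\psi_n=\psi_n^\circ$.*

*(ii) The first-stage event $\mathcal E_n\equiv\{\|\hat Q_m-\bar Q\|\le8n^{-1/8}\}$ has probability $1-o(1/n)$. On this event, the variance $v_n$ of $D_{\hat Q_m,\check g}$ under $P_{Q,\check g}$ equals $\Sigma_n+o(1)$.*

# 5 Examples: the price of reliability

The worst-case trade-off has a closed form.

**Corollary 1** (worst case). *For every $\kappa\in(0,1]$,*

$$\sup_{Q\text{ satisfying }\mathbf{A1}}\ \frac{V_\kappa(Q)}{V_0(Q)}=\frac2{2-\kappa}.$$

*In particular, a procedure with $\mathcal R(Q)\le V_0(Q)$ at all such $Q$ is not $\kappa$-reliable for any $\kappa>0$.*

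Whether anything can be gained with no loss of reliability depends on the type of response. The next result covers the model of Lebesgue response densities.

**Corollary 2** (continuous responses). *Suppose that $\mu_Y(\{0,1\})=0$. For every $Q$, each $g\in\mathcal S_1(Q)$ satisfies $\|g-g^b\|_Q=0$. Hence $V_1(Q)=V(Q,g^b)$, and a procedure that reaches an unbalanced scheme under even one population is not 1-reliable.*

**Corollary 3** (binary responses). *Let $\mu_Y$ be supported on $\{0,1\}$, and $\mu_W$ on two points. Let $Q$ give these points equal probability. Let the response probability be $1/2$ under treatment at both points, and $(1-\beta)/2$ and $(1+\beta)/2$ under control, with $\beta\in(0,1)$. For $k\ge1$, the scheme that assigns treatment and control in the ratio $(k+1):k$ is 1-safe at $Q$ if*

$$\frac{2k\beta^2}{2k+1}\ge\frac1{2k}+\frac1{2k-1}.$$

With control response probabilities of 5% and 95%, the ratio 3:2 is 1-safe. Thus $V_1(Q)\le0.738$, against $0.7975$ for the balanced scheme and about $0.718$ for the Neyman scheme. With probabilities of 20% and 80%, the Neyman ratio 5:4 is itself 1-safe, so $V_1(Q)=V_0(Q)<V(Q,g^b)$. The two-stage procedure obtains these gains without lowering an error exponent under any population.

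# 6 Discussion

For two arms and bounded responses, the inequalities (2) describe which design objectives are compatible with a prescribed level of reliability. They turn the Neyman bound into a convex curve $\kappa\mapsto V_\kappa(Q)$, and they provide the statistic by which a trial can be monitored.

The results are asymptotic. The tuning sequences were chosen for short proofs, and we make no claim about moderate sample sizes or about the cost of computing $\rho_n$. When $\kappa=1$, we have not settled attainment in general without **A2**. Definition 1 also protects every population, including very extreme ones, and the proof of Corollary 2 uses such populations. Protecting only a plausible subset could permit more adaptation. Delayed responses and more than two arms are not treated.

# A Appendix

Section A.1 proves the results of the main text. It relies on four lemmas proved in Section A.2. For $\alpha\in(0,1]$ and given $Q$ and $Q'$, we write

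$$Q'_\alpha\equiv\big(\alpha q+(1-\alpha)q',\ \alpha p+(1-\alpha)p'\big).$$

We use Gibbs' inequality in the form $\mathrm{KL}(P,P')\ge E_P\phi-\log E_{P'}e^\phi$ for bounded $\phi$.

## A.1 Main proofs

*Proof of Proposition 1.* Convexity gives $K_g(Q,Q'_\alpha)\le K_g(Q,Q')$, and $\Lambda_{Q'_\alpha}(t)\to\Lambda_{Q'}(t)$ as $\alpha\to0$. So $g$ is $\kappa$-safe if and only if $H_t(Q,g;Q'_\alpha)\le0$ for all $t$, $Q'$ and $\alpha$. The conditional divergences in $K_g(Q,Q'_\alpha)$ are at most $\log(1/\alpha)$, so this quantity is affine and weak* continuous in $g$. Compactness follows.

Fix $t$ and $Q''=Q'_\alpha$. Set $k\equiv\kappa\{t\Psi(Q)-\Lambda_{Q''}(t)\}$ and $L\equiv\log(f/f'')$. The function $L$ is bounded above, and $E_{P_{Q,g}}e^{-L}\le1$ for every $g$. Its second moments are therefore bounded uniformly in $g$. By orthogonality of martingale differences, under $Q$,

$$\frac1n\sum_{i\le n}L(O_i)=K_{\bar g_n}(Q,Q'')+o_P(1).\tag{8}$$

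Let $\epsilon>0$ and $F_n\equiv\{t\psi_n\ge t\Psi(Q)-\epsilon\}$. Reliability at $Q''$ gives

$$\mathbb P_{Q''}(F_n)\le e^{-n(k-\epsilon)+o(n)}.$$

If $\Psi(Q'')$ itself lies in the half-line defining $F_n$, this bound is trivial, because $\Lambda_{Q''}(t)\ge t\Psi(Q'')$ then gives $k\le\epsilon$.

The assignment probabilities cancel in the likelihood ratio, so

$$\mathbb P_Q\Big(F_n,\ \sum_iL(O_i)\le n(k-2\epsilon)\Big)\le e^{n(k-2\epsilon)}\,\mathbb P_{Q''}(F_n)\to0.$$

Consistency gives $\mathbb P_Q(F_n)\to1$. With (8), we get $K_{\bar g_n}(Q,Q'')\ge k-o_P(1)$. By contiguity, this also holds under the given sequence of laws. Since $K_g(Q,Q'')$ is bounded, affine and continuous in $g$, every limit point $g$ of $\mathbb E_n\bar g_n$ satisfies $K_g(Q,Q'')\ge k$. □

*Proof of Proposition 2.* Fix $Q$ and $t$. All $o(n)$ terms below are uniform in $j,N\le n$.

*After the alarm.* Consider $N$ patients assigned in pairs. Let $\bar M_a$ be the conditional mean of $M_Q(t,a,W)$ given the stratum of $W$. Given strata and assignments, the $X_i$ are independent, with moment generating functions $\bar M_{A_i}$. The arm counts differ by at most one in each stratum, and $e^{-|t|}\le\bar M_a\le e^{|t|}$. Hence

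$$\mathbb E_Qe^{t\sum X_i}\le e^{|t|n^{1/4}}\Big(E_Q\sqrt{\bar M_1\bar M_0}\Big)^N=e^{N\Lambda_Q(t)+o(n)},\tag{9}$$

where the last step uses martingale convergence. By Jensen's inequality, $\mathbb E_Qe^{\kappa t\sum X_i}\le e^{\kappa N\Lambda_Q(t)+o(n)}$.

*A dominating histogram.* If the schemes are constant on strata, set $r\equiv0$. Otherwise, set

$$r(w,y)\equiv\delta^{-1}\sum_a(\Pi_n|f-\bar f|)(w,a,y).$$

In both cases, every scheme $g_i$ of the base procedure satisfies $\Pi_n(g_if)\le(\Pi_ng_i)(\bar f+r)$.

Let $\zeta_n\equiv\int r\,d\mu_W\,d\mu_Y$, which tends to zero. Since $r$ does not depend on $a$, the function $f''\equiv(\bar f+r)/(1+\zeta_n)$ defines a population $Q''\in\mathcal Q_n$. Also $\|Q''-Q\|\to0$, so $\Lambda_{Q''}(t)\to\Lambda_Q(t)$.

For any fixed $\tilde Q\in\mathcal Q_n$, the ratio $\tilde f/f''$ is constant on cells. Under the base procedure, therefore,

$$\mathbb E_Q\Big\{\frac{\tilde f}{f''}(O_i)\,\Big|\,O_1,\dots,O_{i-1}\Big\}\le(1+\zeta_n)\int(\Pi_ng_i)\tilde f\,d\mu=1+\zeta_n.$$

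Now $\exp\{jK_{\hat g_j}(\hat Q_j,Q'')\}=\prod_{i\le j}(\hat f_j/f'')(O_i)$, and $\hat Q_j$ takes at most $(n+1)^{2n^{1/4}}$ values. Bounding the product by its sum over these values gives

$$\mathbb E_Q\exp\{jK_{\hat g_j}(\hat Q_j,Q'')\}\le(n+1)^{2n^{1/4}}(1+\zeta_n)^n=e^{o(n)}.$$

*Before the alarm.* Let $U_j$ be the event that no alarm occurs up to and including time $j$. On $U_j$, rule (4) gives

$$\kappa tj\Psi(\hat Q_j)\le\kappa j\Lambda_{Q''}(t)+jK_{\hat g_j}(\hat Q_j,Q'')+n\eta_n(1+|t|).$$

The two procedures agree up to time $j$ on $U_j$, so

$$\mathbb E_Q\big[\mathbf 1_{U_j}\,e^{\kappa tj\Psi(\hat Q_j)}\big]\le e^{\kappa j\Lambda_Q(t)+o(n)}.\tag{10}$$

*Conclusion.* On $\{T=j+1\}\subset U_j$, condition on the first $j+1$ patients. Apply the consequence of (9) with $N=n-j-1$, and then (10). This event contributes at most $e^{\kappa n\Lambda_Q(t)+o(n)}$ to $\mathbb E_Qe^{\kappa tn\psi_n}$. So does $U_n$, on which $|\psi_n-\Psi(\hat Q_n)|\le\eta_n$. Summing the $n+1$ contributions proves the inequality, and Chernoff's bound gives reliability. □

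*Proof of Proposition 3.* (i) We may assume $0<\Delta\le1$. Fix $t$ and $Q'$, and set $\alpha\equiv\Delta e^{-2|t|}$ and $b\equiv\log(1/\alpha)$. All moment generating functions lie in $[e^{-|t|},e^{|t|}]$. Mixing the conditional densities therefore multiplies $e^{\Lambda_{Q'}(t)}$ by at most $1+\Delta$, and so does mixing the covariate density. Thus $\Lambda_{Q'_\alpha}(t)\le\Lambda_{Q'}(t)+2\Delta$.

With the notation of Lemma 2,

$$K_g(Q,Q'_\alpha)=J_\alpha(q,q')+\sum_a\int J_\alpha(p,p')\,gq\,d\mu_W.$$

Use Lemma 2 to replace $q$ and $p$ by $\tilde q$ and $\tilde p$ inside $J_\alpha$. Then replace the weight $gq$ by $\tilde g\tilde q$, using $0\le J_\alpha\le b$. By Lemma 1(c) and Jensen's inequality,

$$K_g(Q,Q'_\alpha)\le K_{\tilde g}(\tilde Q,Q')+4b\Delta+3\sqrt\Delta.$$

Since $|\Psi(Q)-\Psi(\tilde Q)|\le\Delta$ and $b\Delta\le2|t|\Delta+\sqrt\Delta$, we obtain

$$H_t(\tilde Q,\tilde g;Q')\le H_t(Q,g;Q'_\alpha)+c_0(1+|t|)\sqrt\Delta.\tag{11}$$

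Take suprema, then exchange the two pairs. The claim for $\rho_n$ follows because $Q,Q'\in\mathcal Q_n$ implies $Q'_\alpha\in\mathcal Q_n$.

(ii) Write $V\equiv V(Q,g)>0$ and $V^b\equiv V(Q,g^b)$. The proof has three steps.

*Safety bounds the variance.* Take $s_W=\tau-\Psi(Q)$ and $s_Y=D_{Q,g}-s_W$. Then $\Psi(Q_\theta)=\Psi(Q)+\theta V+O(\theta^2)$ and $K_g(Q,Q_\theta)=\theta^2V/2+O(|\theta|^3)$. Apply $\kappa'$-safety with $Q'=Q_\theta$ and $\theta=-\kappa't$. By Lemma 1(b), $\kappa't^2(\kappa'V-V^b)/2+o(t^2)\le0$ as $t\to0$. Hence

$$\kappa V<\kappa'V\le V^b.\tag{12}$$

*Small $|t|$.* Suppose that $H_t(\tilde Q,\tilde g;Q')>0$. Then $t\ne0$ and $K_{\tilde g}(\tilde Q,Q')\le2|t|$. Pinsker's inequality gives $\|Q'-\tilde Q\|\le2\sqrt{|t|}/\delta$.

Set $z\equiv\Psi(Q')-\Psi(\tilde Q)$, and note that $|D_{\tilde Q,\tilde g}|\le2+1/\delta$. For small $|t|$, apply Gibbs' inequality to $\phi=\log(1+\kappa tD_{\tilde Q,\tilde g})$. With (1), this yields

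$$K_{\tilde g}(\tilde Q,Q')\ge-\kappa tz-\kappa^2t^2V(\tilde Q,\tilde g)/2-O(|t|^3).$$

By Lemma 1(b), the terms in $z$ cancel and

$$H_t(\tilde Q,\tilde g;Q')\le\frac{\kappa t^2}2\big\{\kappa V(\tilde Q,\tilde g)-V(Q',g^b)+O(|t|)\big\}.$$

The constants depend only on $\delta$. As $(t,\Delta)\to0$, the expression in braces tends to $\kappa V-V^b$, which is negative by (12). This is a contradiction. So there is $t_0>0$ such that, for small $\Delta$, $H_t(\tilde Q,\tilde g;Q')\le0$ for all $Q'$ and all $|t|\le t_0$.

*Large $|t|$.* Let $v>0$ be the expectation in **A1**, and set $\theta\equiv\min(1,t_0v/4)$. Fix $|t|\ge t_0$ and $Q'$. Write $u\equiv t\Psi(Q)-\Lambda_{Q'}(t)$ and $k\equiv K_g(Q,Q')$.

Let $Q^+$ have covariate density $q$ and conditional densities $p\{1+\theta\operatorname{sign}(t)(2a-1)(y-Q_Y)\}$. Then $t\Psi(Q^+)=t\Psi(Q)+|t|\theta v$. Lemma 1(a), Lemma 1(d) and $K_g\ge2\delta K_{g^b}$ give

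$$u\le-|t|\theta v+K_{g^b}(Q^+,Q')\le-|t|\theta v+2\theta^2+k/\delta\le-|t|\theta v/2+k/\delta.$$

If $k\le\delta\theta v|t|/4$, then $\kappa u-k\le-\kappa\theta v|t|/4$. Otherwise, safety gives $\kappa'u\le k$, so $\kappa u-k\le-(1-\kappa/\kappa')\delta\theta v|t|/4$.

Thus there is $c>0$ such that $H_t(Q,g;Q')\le-c|t|$ for all $Q'$ and all $|t|\ge t_0$. By (11), $H_t(\tilde Q,\tilde g;Q')\le0$ throughout this range when $\Delta$ is small enough. □

*Proof of Proposition 4.* Work on the event $\Omega_n$ of Lemma 3 for the base procedure. Its schemes are constant on strata, so $\Pi_n(\bar g_if)=\bar g_i\bar f$. Lemma 1(c), with $i=m$ and $\delta=1/2$, shows that $\Omega_n\subset\mathcal E_n$.

There is no alarm at any $i\le n\eta_n/2$, since $\rho_n\le2$. For larger $i$, and $n$ large, we have $i\ge m$ and $|\bar g_i-\check g|\le m/i=O(n^{-1/4}/\eta_n)$. By Lemma 1(c), the distance between $(\hat Q_i,\hat g_i)$ and $(\hat Q_m,\check g)$ is $O(n^{-1/8}/\eta_n)$. Proposition 3(i) and (6) give $\rho_n(\hat Q_i,\hat g_i)\le\eta_n/2+o(\eta_n)$. So there is no alarm at all.

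On $\Omega_n$ we also have $|\Psi(\hat Q_n)-\Psi(Q)|=O(n^{-1/8}/\eta_n+\lambda_n)=o(\eta_n)$. Given the first stage, $\psi_n^\circ$ is an average of independent terms that are $O(1/\eta_n)$ and, by (1), have mean $\Psi(Q)$. By Hoeffding's inequality, $|\psi_n^\circ-\Psi(Q)|\le\eta_n/2$ with probability $1-o(1/n)$. This proves (i).

For (ii), write $D\equiv D_{\hat Q_m,\check g}$. The function $D^2$ is $O(\eta_n^{-2})$ and varies by $O(\lambda_n\eta_n^{-2})$ within each cell. Replacing $f$ by $\bar f$, and then by $\hat f_m$, gives on $\mathcal E_n$

$$E_{P_{Q,\check g}}D^2=\Sigma_n+O\{(\lambda_n+n^{-1/8})\eta_n^{-2}\}.$$

Finally, $E_{P_{Q,\check g}}D=\Psi(Q)-\Psi(\hat Q_m)=o(1)$ on $\mathcal E_n$. □

*Proof of Theorem 1.* Part (i) follows from Proposition 1, because safety at $Q$ depends on $g$ only on $\{q>0\}$. Reliability in (ii) follows from Proposition 2.

We next prove a feasibility claim, in a form that also serves for Theorem 2. Let $g\in\mathcal S_\kappa(Q)$, let $\epsilon\in(0,1)$, and set $g_\epsilon\equiv(1-\epsilon)g+\epsilon g^b\in\mathcal G_{\epsilon/2}$. Suppose that the data come from $Q_n$, where $\|Q_n-Q\|=O(n^{-1/2})$. On $\mathcal E_n$,

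$$\|\hat Q_m-Q\|=O(n^{-1/8})+e_n\to0.\tag{13}$$

By martingale convergence, $(\hat Q_m,\Pi_ng_\epsilon)$ tends to $(Q,g_\epsilon)$ in the distance $\Delta$, uniformly on $\mathcal E_n$. We claim that $\Pi_ng_\epsilon$ is feasible in (6) on $\mathcal E_n$ for all large $n$.

If $\kappa<1$, then $g_\epsilon$ is safe at level $(1-\epsilon)\kappa+\epsilon>\kappa$ by (7), and Proposition 3(ii) proves the claim.

If $\kappa=1$, then $\rho(Q,g_\epsilon)=0$. Between members of $\mathcal Q_n$, the divergence $K_g$ depends on $g$ only through $\Pi_ng$. Proposition 3(i), (13) and **A2** therefore give

$$\rho_n(\hat Q_m,\Pi_ng_\epsilon)=\rho_n(\hat Q_m,g_\epsilon)\le\rho(\hat Q_m,g_\epsilon)=o(\eta_n),$$

which again proves the claim.

Now take $Q_n=Q$ and $g=G(Q)$. By the claim and the continuity of $G$, on $\mathcal E_n$,

$$\|\check g-G(Q)\|_Q\le C(\hat Q_m,\check g)+o(1)\le C(\hat Q_m,\Pi_ng_\epsilon)+o(1)\le\epsilon+o(1).$$

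Without an alarm, $|\bar g_n-\check g|\le m/n$. Since $\epsilon$ is arbitrary, Proposition 4 completes the proof. □

*Proof of Theorem 2.* (i) For a score $s$, let $\dot\psi(s)$ be the derivative of $\Psi(Q_\theta)$ at zero, and let $\mathcal I(s,g)$ be the information per patient:

$$\dot\psi(s)=E_Q(\tau s_W)+E_Q\sum_a(2a-1)E_Q(Ys_Y|a,W),$$

$$\mathcal I(s,g)\equiv E_Qs_W^2+E_Q\sum_ag(a|W)E_Q(s_Y^2|a,W).$$

Completing the square, and truncating $1/g$ where it is large, gives $V(Q,g)=\sup_s\{2\dot\psi(s)-\mathcal I(s,g)\}$.

The expression in braces is concave and sup-norm continuous in $s$. It is affine and continuous in $g$ on the compact convex set $\mathcal S_\kappa(Q)$. Under these conditions, the minimax theorem of Sion (1958) allows us to exchange infimum and supremum:

$$V_\kappa(Q)=\sup_s\{2\dot\psi(s)-\mathcal I^*(s)\},\qquad\mathcal I^*(s)\equiv\max_{g\in\mathcal S_\kappa(Q)}\mathcal I(s,g).\tag{14}$$

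Fix $s$ and $B$. Give $\sqrt n\theta$ the prior density $B^{-1}\cos^2(\pi u/2B)$ on $[-B,B]$, so that the prior information for $\theta$ is $n\pi^2/B^2$. Let $\mathbb E_n$ denote expectation under the resulting joint law.

Each factor of the likelihood ratio of $Q_\theta$ to $Q$ has conditional second moment $1+O(\theta^2)$. The likelihood ratio of the mixture is therefore bounded in $L^2$, which gives contiguity. By Proposition 1, $\limsup_n\mathcal I(s,\mathbb E_n\bar g_n)\le\mathcal I^*(s)$.

The score of the whole trial is a sum of martingale differences. Its Fisher information, averaged over the prior, is thus $n\{\mathcal I(s,\mathbb E_n\bar g_n)+o(1)\}$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared prior mean of $d\Psi(Q_\theta)/d\theta$, divided by the sum of the prior information and the averaged Fisher information. It applies because the likelihood ratio is smooth and positive, and the prior vanishes at its endpoints. Hence

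$$\mathcal R(Q)\ge\frac{\dot\psi(s)^2}{\mathcal I^*(s)+\pi^2/B^2}\ge2\dot\psi(s)-\mathcal I^*(s)-\pi^2/B^2.$$

Let $B\to\infty$ and apply (14).

(ii) Reliability follows from Proposition 2. Let $g\in\mathcal S_\kappa(Q)$ and $\epsilon\in(0,1)$. The feasibility claim in the proof of Theorem 1, Lemma 1(c) and convexity give, on $\mathcal E_n$,

$$\Sigma_n\le V(\hat Q_m,\Pi_ng_\epsilon)\le(1-\epsilon)V(Q,g)+\epsilon V(Q,g^b)+o(1).$$

So $\Sigma_n\le V_\kappa(Q)+o(1)$ uniformly on $\mathcal E_n$. Since $|\psi_n|\le2$, Proposition 4 yields

$$\mathbb E_{Q_n}\{\psi_n-\Psi(Q_n)\}^2\le\frac{\mathbb E_{Q_n}(\mathbf 1_{\mathcal E_n}v_n)}{n-m}+o(1/n)\le\frac{V_\kappa(Q)+o(1)}n.$$

(iii) Given the first stage, the terms of $\psi_n^\circ$ are independent, identically distributed and $O(\log n)$. Their variance $v_n$ is at least the expectation in **A1**. The Berry–Esseen theorem gives the normal limit of $\sqrt{(n-m)/v_n}\{\psi_n^\circ-\Psi(Q)\}$. Conclude with Proposition 4 and Slutsky's lemma. □

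*Proof of Theorem 3.* Reliability is given by Proposition 2. For the second statement, work on the event $\Omega_n$ of Lemma 3. As before, only times $i>n\eta_n/2$ can raise an alarm, and these exceed $m$ for large $n$.

In case (a), factorize $\Pi_n(\bar g_if)=\tilde g_i\tilde f_i$, with $\tilde Q_i\in\mathcal Q_n$ and $\tilde g_i\in\mathcal G_\delta$. Uniformly in $i$,

$$\|\tilde g_i\tilde f_i-g^*f\|_1\le2a_n+\|\Pi_n(g^*f)-g^*f\|_1=o_P(1).$$

By Lemma 1(c) and Proposition 3(ii), with probability tending to one, $\tilde g_i\in\mathcal S_\kappa(\tilde Q_i)$ for all these $i$. Proposition 3(i) then gives $\rho_n(\hat Q_i,\hat g_i)=O(n^{-1/16})$, so there is no alarm.

In case (b), we have $\|\hat g_i\hat f_i-(\Pi_ng^*)\bar f\|_1\le n^{-1/8}+2a_n+e_n$. Moreover,

$$\rho_n(\bar Q,\Pi_ng^*)=\rho_n(\bar Q,g^*)\le\rho(\bar Q,g^*)=O(\sqrt{e_n}).$$

By Lemma 1(c) and Proposition 3(i), $\max_i\rho_n(\hat Q_i,\hat g_i)=o_P(\eta_n)$. Again there is no alarm, with probability tending to one.

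Finally, $\|\hat g_n\hat f_n-(\Pi_n\bar g_n)\bar f\|_1\le n^{-1/8}+e_n$. Lemma 1(c) and **A2** give $\Psi(\hat Q_n)-\Psi(Q)=o(\eta_n)$. So the projection leaves $\psi_n^\circ$ unchanged, with probability tending to one. □

In the next two proofs, $u_0^\epsilon$ and $u_1^\epsilon$ are the densities of $\mu_Y$ conditioned on $[0,\epsilon]$ and on $[1-\epsilon,1]$, for $\epsilon<1/2$.

*Proof of Corollary 1.* By (7), $g\equiv(1-\kappa)g_0+\kappa g^b$ is $\kappa$-safe. It satisfies $g\ge(1-\kappa/2)g_0$, so $V_\kappa\le V_0/(1-\kappa/2)$.

For the converse, let $Q$ have $q=1$, control density $u_0^\epsilon$ and treatment density $(1-\epsilon)u_0^\epsilon+\epsilon u_1^\epsilon$. Its two standard deviations satisfy $\sigma_0\le\epsilon$ and $\sigma_1^2\ge\epsilon(1-\epsilon)(1-2\epsilon)^2$. Thus $V_0(Q)=(\sigma_0+\sigma_1)^2\sim\sigma_1^2$ as $\epsilon\to0$.

Obtain $Q'$ by replacing the control density with $(u_0^\epsilon+u_1^\epsilon)/2$. Then $K_g(Q,Q')=\gamma\log2$, where $\gamma\equiv E_Qg(0|W)$. As $\epsilon\to0$, we have $\Psi(Q)\to0$ and $\Lambda_{Q'}(t)\to(\log\cosh t-t)/2$. Hence

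$$\liminf_{\epsilon\to0}I_{Q'}(\Psi(Q))\ge\sup_t\,(t-\log\cosh t)/2=(\log2)/2.$$

Every $\kappa$-safe scheme therefore has $\gamma\ge\kappa/2-o(1)$. By Jensen's inequality, $V(Q,g)\ge\sigma_1^2/(1-\gamma)$, which proves the equality. The last statement follows from Theorem 2(i). □

*Proof of Corollary 2.* Let $g\in\mathcal S_1(Q)$ and $h\equiv2g(1|\cdot)-1$. Let $a^+(w)$ be an arm with $g(a^+(w)|w)\ge1/2$. Take $t>1$ and $\epsilon=1/(2t)$.

Obtain $\tilde Q$ from $Q$ by replacing $p$ with $(p+u_0^\epsilon+u_1^\epsilon)/3$ on the arm other than $a^+$. Then $K_g(Q,\tilde Q)\le\log3$, and $M_{\tilde Q}(\pm t,\cdot,\cdot)\ge e^{t-1}/3$ on the modified arm. Add the inequalities (15) of Lemma 4 for $t$ and $-t$. The linear terms cancel, leaving

$$0\le3\log3+1+\tfrac12E_Q\Big[|h(W)|\log\big\{e^{-2t}M_Q(t,a^+,W)M_Q(-t,a^+,W)\big\}\Big].$$

Since $|X|<1$ almost surely, the expression in braces is at most one and decreases to zero as $t\to\infty$. By monotone convergence, the right-hand side tends to $-\infty$ unless $h(W)=0$ almost surely. Theorem 1(i) gives the last statement. □

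*Proof of Corollary 3.* We verify (15). Here $X\in\{-1,1\}$, and a law with mean $x$ has moment generating function $(1+zx)\cosh t$, where $z\equiv\tanh t$. Let $\mathrm{kl}(x,x')$ be the divergence between two such laws.

Under $Q$, the mean of $X$ is $0$ on treatment and $\pm\beta$ on control. Let $x_\pm$ and $y_\pm$ be the corresponding means under $\tilde Q$. We have $h=1/(2k+1)$, and the linear term of (15) averages to zero. Drop $\mathrm{KL}(q,\tilde q)\ge0$ and multiply by $4/h$. It suffices to show that $S_1+S_0\ge0$, where

$$S_1\equiv\sum_\pm\{2(k+1)\,\mathrm{kl}(0,x_\pm)+\log(1+zx_\pm)\},$$

$$S_0\equiv\sum_\pm\{2k\,\mathrm{kl}(\pm\beta,y_\pm)-\log(1+zy_\pm)\}.$$

We have $2\,\mathrm{kl}(0,x)=-\log(1-x^2)$ and $\log(1+zx)\ge zx+\log(1-x^2)$. Each term of $S_1$ is thus at least $kx^2+zx\ge-z^2/(4k)$, so $S_1\ge-z^2/(2k)$.

Write $y_\pm=s\pm r$. Use $\mathrm{kl}(x,x')\ge(x-x')^2/2$, and apply $\log u\le u-1$ to $u=(1+zy_+)(1+zy_-)$. This gives

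$$S_0\ge(2k-z^2)s^2-2zs+2k(r-\beta)^2+z^2r^2\ge z^2\Big\{\frac{2k\beta^2}{2k+1}-\frac1{2k-1}\Big\},$$

where we minimized over $s$ and $r$ and used $z^2\le1$. The assumption yields $S_1+S_0\ge0$. □

## A.2 Useful technical results

**Lemma 1.**

*(a) $\Lambda_{Q'}(t)\ge t\Psi(Q)-K_{g^b}(Q,Q')$.*

*(b) Uniformly in $Q$ and $|t|\le1$, $\Lambda_Q(t)=t\Psi(Q)+t^2V(Q,g^b)/2+O(|t|^3)$.*

*(c) Let $\epsilon\equiv\|gf-\tilde g\tilde f\|_1$. Then*

$$\|q-\tilde q\|_1\le\|gq-\tilde g\tilde q\|_1\le\epsilon,\qquad\int gq\,|p-\tilde p|\,d\mu\le2\epsilon.$$

*If $g\in\mathcal G_\delta$ with $\delta>0$, then $\Delta\le4\epsilon/\delta$. Moreover, $\Psi$ is 1-Lipschitz, $Q\mapsto\Lambda_Q(t)$ is continuous, and $V$ is continuous for $\Delta$ on $\mathcal Q\times\mathcal G_\delta$.*

*(d) If $p,p'$ are densities, $|s|\le1$, $\int ps=0$ and $\theta\in[0,1]$, then*

$$\mathrm{KL}(p(1+\theta s),p')\le2\,\mathrm{KL}(p,p')+2\theta^2.$$

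*Proof.* (a) Apply Gibbs' inequality to the covariate distribution, then to each conditional distribution. Conclude with $\Psi(Q)=E_{P_{Q,g^b}}X$.

(b) Since $|X|\le1$, we have uniformly

$$\tfrac12\sum_a\log M_Q(t,a,w)=t\tau(w)+t^2\sum_a\sigma^2(a,w)+O(|t|^3).$$

Exponentiate, integrate and expand the logarithm.

(c) Marginalization contracts the $L^1$ distance, which gives the first two inequalities. The third follows from $gq|p-\tilde p|\le|gf-\tilde g\tilde f|+|gq-\tilde g\tilde q|\tilde p$. If $g\in\mathcal G_\delta$, these bounds give $\|f-\tilde f\|_1\le2\epsilon+2\epsilon/\delta\le3\epsilon/\delta$, so $\Delta\le4\epsilon/\delta$.

The same arguments show that $\int q|p-\tilde p|\,d\mu$ and $\|g-\tilde g\|_Q$ are $O(\Delta)$. The functionals $e^{\Lambda_Q(t)}$ and $V+\Psi^2$ are integrals against $q$ of bounded Lipschitz functions of conditional moments and of $g$. This gives continuity. Finally, $\Psi(Q)=\frac12\int Xf\,d\mu$.

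(d) Assume $\mathrm{KL}(p,p')<\infty$, and let $L\equiv\log(p/p')$. The left-hand side equals

$$\mathrm{KL}(p(1+\theta s),p)+\mathrm{KL}(p,p')+\theta E_p(sL).$$

The first term is at most $\theta^2$. Also,

$$\sup_{u\ge0}\{\theta u-(e^{-u}-1+u)\}=\theta+(1-\theta)\log(1-\theta)\le\theta^2.$$

Since $e^{-|L|}-1+|L|\le e^{-L}-1+L$, we get $\theta|L|\le\theta^2+e^{-L}-1+L$. Take expectations and use $E_pe^{-L}\le1$. □

**Lemma 2.** *For densities $u,v$ and $\alpha\in(0,1]$, set $J_\alpha(u,v)\equiv\mathrm{KL}(u,\alpha u+(1-\alpha)v)$ and $b\equiv\log(1/\alpha)$. Then $0\le J_\alpha(u,v)\le\min\{b,\mathrm{KL}(u,v)\}$. For every density $\tilde u$,*

$$J_\alpha(u,v)\le J_\alpha(\tilde u,v)+b\|u-\tilde u\|_1+\|u-\tilde u\|_1^{1/2}.$$

*Proof.* The first bounds follow from $\alpha u+(1-\alpha)v\ge\alpha u$ and from convexity.

For fixed $v\ge0$, let $\phi(x)\equiv x\log[x/\{\alpha x+(1-\alpha)v\}]$. Its derivative is $b+\log z+1-z$, where $z=\alpha x/\{\alpha x+(1-\alpha)v\}\in(0,1]$ is non-decreasing in $x$. So $\phi$ is convex, $\phi(0)=0$ and $\phi'\le b$.

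If $x\ge\tilde x$, then $\phi(x)-\phi(\tilde x)\le b(x-\tilde x)$. If $r\equiv\tilde x-x>0$, superadditivity gives

$$\phi(x)-\phi(\tilde x)\le-\phi(r)\le r\log(1+v/r)\le\sqrt{vr}.$$

Integrate and apply the Cauchy–Schwarz inequality. □

**Lemma 3.** *Uniformly over procedures and populations, the event*

$$\Omega_n\equiv\big\{\|\hat g_i\hat f_i-\Pi_n(\bar g_if)\|_1\le n^{-1/8}\text{ for all }m\le i\le n\big\}$$

*has probability $1-o(1/n)$.*

*Proof.* The norm is the maximum of $i^{-1}\sum_{j\le i}\{\phi(O_j)-E_{P_{Q,g_j}}\phi\}$ over functions $\phi$ that are constant on cells and take values $\pm1$. By the Azuma–Hoeffding inequality, each such average exceeds $n^{-1/8}$ with probability at most $e^{-in^{-1/4}/2}\le e^{-\sqrt n/2}$. There are at most $n2^{2n^{1/4}}$ pairs $(i,\phi)$, so a union bound suffices. □

**Lemma 4** (tilting). *Define the population $Q^t$ by*

$$p^t\equiv\frac{p\,e^{tX}}{M_Q(t,a,w)},\qquad q^t\equiv q\,\sqrt{M_Q(t,1,w)M_Q(t,0,w)}\;e^{-\Lambda_Q(t)},$$

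*and let $\ell_Q(t,w)\equiv\frac12\log\{M_Q(t,1,w)/M_Q(t,0,w)\}$. Then $\Psi(Q^t)=\Lambda_Q'(t)$ and*

$$\log(f^t/f)(O)=tX-\Lambda_Q(t)-(2A-1)\ell_Q(t,W).$$

*A scheme $g$, with $h\equiv2g(1|\cdot)-1$, is 1-safe at $Q$ if and only if, for all $\tilde Q\in\mathcal Q$ and $t\in\mathbb R$,*

$$K_g(Q,\tilde Q)+E_Q\Big[h(W)\big\{\ell_{\tilde Q}(t,W)-t\big(Q_Y(1,W)+Q_Y(0,W)-1\big)\big\}\Big]\ge0.\tag{15}$$

*Proof.* The first identity follows by differentiating $\Lambda_Q$, and the second by substitution. Since $M_{Q^t}(-t,a,w)=1/M_Q(t,a,w)$, we have $\Lambda_{Q^t}(-t)=-\Lambda_Q(t)$ and $(Q^t)^{-t}=Q$. Tilting by $t$ is thus a bijection of $\mathcal Q$.

Hence $g$ is 1-safe if and only if $K_g(Q,\tilde Q^t)\ge-t\Psi(Q)+\Lambda_{\tilde Q}(t)$ for all $\tilde Q$ and $t$. Now

$$K_g(Q,\tilde Q^t)=K_g(Q,\tilde Q)-tE_{P_{Q,g}}X+\Lambda_{\tilde Q}(t)+E_Q\{h(W)\ell_{\tilde Q}(t,W)\},$$

$$E_{P_{Q,g}}X=\Psi(Q)+E_Q\big[h(W)\{Q_Y(1,W)+Q_Y(0,W)-1\}\big].$$

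Substitution gives (15). □
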